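# LISTING THE SPARSEST REPRESENTATIONS OF MULTIPLE MEASUREMENT VECTORS (MMV) BEYOND THE UNIQUENESS BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider measurement vectors of rank $r$ and a dictionary of $n$ atoms with mutual coherence $M$, and put $\nu=1+1/M$. A representation with $k$ nonzero rows is known to be the unique sparsest one if $k<\nu/2+(r-1)/2$. We show that, for computation, the rank counts twice as much. If $r=O(1/M)$ and $k\le(1-\varepsilon)\nu/2+(r-1)$ for a fixed $\varepsilon>0$, then all representations by at most $k$ independent atoms can be listed in polynomial time. This solves the noiseless $\ell_0$ problem whenever its optimum lies in that range, with no assumption on the coefficients.

For fixed $\varepsilon$, the exponent of the running time is $O(1+r^2M^2)$. This order is optimal for listing and, under the Exponential Time Hypothesis, for finding a single solution. For listing, the constant $1/2$ is optimal as well.

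## 1. INTRODUCTION

In the Multiple Measurement Vector (MMV) problem, several signals are to be explained by one small set of atoms. The data are a dictionary $A\in\mathbb R^{m\times n}$ with unit columns $a_1,\dots,a_n$ and a matrix $B\in\mathbb R^{m\times L}$ of rank $r\ge1$. The task is

$$(\mathbf{P0}):\quad \min\ \#\{\text{nonzero rows of }X\},\quad\text{s.t. } AX=B.$$

Let $M=\max_{i\ne j}|\langle a_i,a_j\rangle|>0$ and $\nu=1+1/M$. Chen and Huo [1], extending single-vector results [3, 4], obtained the same threshold three times. If $X$ has $k<\nu/2$ nonzero rows, then it is the unique solution of **(P0)**, $\ell_1$ minimization finds it, and so does a modified Orthogonal Matching Pursuit (OMP). They later improved the uniqueness bound [2] to

$$k<\frac\nu2+\frac{r-1}2. \tag{1}$$

The agreement of the three thresholds in [1] suggests that the limit of uniqueness is also the limit of efficient computation. We ask whether this remains true when the rank is taken into account. It does not. For $r=O(\nu)$ and fixed $\varepsilon>0$, we solve **(P0)** in polynomial time, and list all its solutions, whenever the optimum $k$ satisfies

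$$k\le(1-\varepsilon)\frac\nu2+(r-1). \tag{2}$$

For example, when $r\approx\nu$, bound (1) stops at about $\nu$ atoms, while (2) allows nearly $3\nu/2$.

Davies and Eldar [5] showed that mixed-norm minimization and simultaneous OMP gain nothing from the rank in the worst case, and they proposed rank-aware greedy methods. The subspace methods of [6, 7] complete a support once $k-r$ of its atoms are known. Finding those atoms exhaustively takes about $n^{k-r}$ trials, which is $n^{\Theta(\nu)}$ at the edge of (2). For a single vector with $r-1$ atoms of the support already selected, the sharp coherence condition for OMP is again (1) [8]. The recovery guarantees in these works imply uniqueness, whereas under (2) there can be many sparsest representations.

Beyond uniqueness, Dragotti and Lu [9] list sparse representations in polynomial time for special pairs of bases. Abo Khamis, Gilbert, Ngo and Rudra [10] bound the size of lists whose supports overlap little, and ask for polynomial-time listing algorithms. Çivril [11] proves hardness results under coherence constraints, and asks whether exact solutions can be found when $M=O(1/k)$. These three papers treat a single vector. We know of no earlier polynomial bound, on either the time or the number of solutions, throughout the range (2) with $r=O(\nu)$.

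Section 2 introduces a selection rule based on linear programming and shows that it attains (1). Section 3 adds limited branching and proves the main theorem. Section 4 contains the lower bounds, and Section 5 discusses what is left open.

## 2. PEAK PURSUIT

### 2.1. Formulation

We write $G=A^TA=I+E$, so that $|E_{ij}|\le M$. For an index set $T$, we write $A_T$ for the corresponding columns of $A$, $X_T$ for the rows of $X$, and $G_T=A_T^TA_T$. The *support* of $X$ is the set of its nonzero rows. Running times refer to rational data of total bit length $N$. Bounds on the number of representations hold for real data.

**Definition 2.1** *A solution of $AX=B$ is irreducible if the atoms in its support are linearly independent.*

Every solution of **(P0)** is irreducible. An irreducible $X$ has rank $r$ and is determined by its support $S$. Moreover, $\operatorname{range}B\not\subset\operatorname{range}A_T$ for every $T\subsetneq S$.

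In Sections 2 and 3, $X$ denotes an irreducible solution whose support $S$ satisfies $|S|\le k\le n$.

**Lemma 2.2** *Let $T\subsetneq S$ and $r'=\operatorname{rank}X_{S\setminus T}$. Then $|S\setminus T|\le k-r+r'$, and $\operatorname{range}X$ contains a vector $x$ with $0<\|x_{T^c}\|_0\le k-r+1$.*

*Proof.* The first claim follows from $r'\ge r-|T|$. For the second, note that $r'\ge1$. A space of dimension $r'$ contains a nonzero vector that vanishes on any $r'-1$ prescribed coordinates. Apply this to $\operatorname{range}X_{S\setminus T}$. ∎

We look for such vectors in the known subspace $K=\{z\in\mathbb R^n: Az\in\operatorname{range}B\}$.

**Definition 2.3** *For disjoint index sets $T$ (accepted atoms) and $J$ (rejected atoms), let*

$$\rho(T,J)=\max\{z_j:\ j\notin T,\ z\in K,\ z_J=0,\ \|z_{T^c}\|_1\le1\}.$$

*An index $j$ attaining the maximum is a peak.*

A peak is found by at most $n$ linear programs. By symmetry, an optimal pair $(j,z)$ has $z_j=\|z_{T^c}\|_\infty$. Programs of this kind were used in [12, 13] to find sparse vectors in a subspace.

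If $Az=B\lambda$, then $z-X\lambda\in\ker A$. Hence

$$\text{every } z\in K \text{ agrees outside } S \text{ with a vector of } \ker A. \tag{3}$$

### 2.2. Recovery up to the Uniqueness Bound

*Peak pursuit* starts from $T=\emptyset$ and adds a peak of $(T,\emptyset)$ to $T$ until $\operatorname{range}B\subset\operatorname{range}A_T$.

**Theorem 2.4** *If (1) holds, peak pursuit ends with $T=S$.*

*Proof.* Condition (1) says that $k-r+1<\nu-k$. Let $T\subsetneq S$. By Lemma 2.2, $\rho(T,\emptyset)\ge1/(k-r+1)$.

Let $z$ be feasible, and let $y\in\ker A$ agree with $z$ outside $S$. From $Gy=0$ we get $|y_i|\le M(\|y\|_1-|y_i|)$ for all $i$. Therefore

$$\nu\|y\|_\infty\le\|y\|_1\le k\|y\|_\infty+1.$$

So $z_j\le1/(\nu-k)<\rho(T,\emptyset)$ for $j\notin S$, and every peak lies in $S\setminus T$. ∎

## 3. $\ell_0$ NORM SOLUTIONS BEYOND UNIQUENESS

### 3.1. Main Result

Throughout this section, $0<\varepsilon\le1/2$ and $\alpha=\lceil kM\rceil$, so that $k\le\alpha\nu$. The letter $C$ denotes a factor of size $2^{(\alpha/\varepsilon)^{O(1)}}$. All implied constants are absolute.

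**Theorem 3.1** *Suppose that $k-r+1\le(1-\varepsilon)\nu/2$. Then $AX=B$ has at most $Cn^{O(\alpha^2/\varepsilon^2)}$ irreducible solutions with at most $k$ nonzero rows. A deterministic algorithm lists them all in time $Cn^{O(\alpha^2/\varepsilon^2)}N^{O(1)}$.*

The hypothesis is (2), and it implies $\alpha\le rM+2$. Thus the time is polynomial when $\varepsilon$ is fixed and $r=O(\nu)$. The algorithm either finds every solution of **(P0)** or shows that the optimum exceeds $k$.

The same method treats sparse sources that are observed after an unknown mixing, even when (2) fails. We say that $X$ has *step* at most $\kappa$ if $\operatorname{range}X$ has an ordered basis in which each vector has at most $\kappa$ nonzero entries outside the supports of its predecessors.

**Theorem 3.2** *For any $k$, one can compute in time $Cn^{O(\alpha^3/\varepsilon^2)}N^{O(1)}$ a list that contains every irreducible solution with at most $k$ nonzero rows and step at most $(1-\varepsilon)\nu/2$.*

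In both theorems, the solutions to be listed have the following property.

**(H)** For every $T\subsetneq S$, there is $x\in\operatorname{range}X$ with $0<\|x_{T^c}\|_0\le(1-\varepsilon)\nu/2$.

For Theorem 3.1, this is Lemma 2.2. For Theorem 3.2, take the first basis vector whose support is not contained in $T$.

Decreasing $\varepsilon$ by a factor of at most two, we assume that it is a power of two. We set

$$d=4\alpha^2,\qquad\theta=200\alpha^5M,\qquad D=(200\alpha^6)^2.$$

Then $(k\theta)^2\le D$ and $\nu\theta\le400\alpha^5$. We call $(T,J)$ *consistent* if $T\subsetneq S$ and $J\cap S=\emptyset$.

The proof has two parts. A peak of height at least $\theta$ may be wrong, but this happens fewer than $2d$ times. When there is no such peak, a short guess reveals many atoms of $S$ at once.

### 3.2. Few High Peaks Are Wrong

The atoms in $S$ can be arbitrarily close to dependent, since $k$ may exceed $\nu$. However, this can occur in only a few directions.

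**Lemma 3.3** *If $|T|\le k$, then $G_T$ has at most $d$ eigenvalues below $1/2$.*

*Proof.* Each such eigenvalue contributes more than $1/4$ to $\|G_T-I\|_F^2\le k^2M^2\le\alpha^2$. ∎

**Lemma 3.4** *Let $j_1,\dots,j_p\notin S$. Suppose that each $j_a$ is a peak of a consistent pair $(T_a,\{j_1,\dots,j_{a-1}\})$ with $\rho\ge\theta$. Then $p<2d$.*

*Proof.* Suppose that $p=2d$. Divide each optimal $z$ by its peak value and apply (3). This gives vectors $y^1,\dots,y^p\in\ker A$ with

$$y^a_{j_a}=1=\|y^a_{S^c}\|_\infty,\qquad y^a_{j_b}=0\ \ (b<a),\qquad\|y^a_{S^c}\|_1\le1/\theta.$$

Let $Y=[y^1,\dots,y^p]$ and $J=\{j_1,\dots,j_p\}$. The $p\times p$ matrix $Y_J$ is triangular, with unit diagonal and entries of modulus at most one. Its singular values $\sigma_1\ge\dots\ge\sigma_p$ therefore have product one, and $\sigma_1\le p$. Thus $1\le p^d\sigma_{d+1}^d$, that is,

$$\sigma_{d+1}\ge1/p. \tag{4}$$

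The rows of $GY=0$ indexed by $S$ and by $J$ read

$$G_SY_S=-E_{S,S^c}Y_{S^c},\qquad Y_J=-E_{J,S}Y_S-E_{J,S^c}Y_{S^c}.$$

All entries of $E_{S,S^c}Y_{S^c}$ and $E_{J,S^c}Y_{S^c}$ have modulus at most $M/\theta$.

Let $\Pi$ be the spectral projection of $G_S$ for the eigenvalues below $1/2$. It has rank at most $d$. The first equation gives

$$\|(I-\Pi)Y_S\|_F\le2\sqrt{kp}\,M/\theta.$$

By the second equation, the Frobenius distance from $Y_J$ to $-E_{J,S}\Pi Y_S$ is at most

$$\sqrt{pk}\,M\cdot\frac{2\sqrt{kp}\,M}{\theta}+\frac{pM}\theta\le\frac{3\alpha pM}\theta<\frac1p,$$

because $3\alpha p^2=192\alpha^5$. Since $E_{J,S}\Pi Y_S$ has rank at most $d$, this contradicts (4). ∎

### 3.3. When There Is No High Peak

We first observe that little rank remains in this case.

**Lemma 3.5** *If $(T,J)$ is consistent and $\rho(T,J)<\theta$, then $\operatorname{rank}X_{S\setminus T}\le D$.*

*Proof.* The vectors of $\operatorname{range}X$ lie in $K$ and vanish on $J$. Hence every $v\in\operatorname{range}X_{S\setminus T}$ satisfies

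$$\|v\|_\infty\le\theta\|v\|_1\le\theta\sqrt k\,\|v\|_2.$$

Let $P$ be the orthogonal projection of $\mathbb R^{S\setminus T}$ onto this range. Its $i$th column has $i$th entry $P_{ii}$ and norm $\sqrt{P_{ii}}$. So $P_{ii}\le\theta^2k$, and $\operatorname{tr}P\le\theta^2k^2\le D$. ∎

Let $x$ be the vector in (H). The signal $A_{T^c}x_{T^c}$ uses fewer than $\nu/2$ atoms, so its largest correlations with the dictionary occur at correct atoms. This signal is unknown, but it lies in the known space

$$W=\operatorname{range}B+\operatorname{range}A_T.$$

The following procedure enumerates approximations to its correlations. It works with the original atoms, because projecting out $A_T$ would increase their coherence.

**The Procedure Expand$(T)$**

1. *Split $W$.* If $\nu<D$, put $W_0=\{0\}$. Otherwise, diagonalize $G_T-I/2$ by a congruence. By Lemma 3.3, this gives a subspace $V\subset\mathbb R^T$ of codimension at most $d$ on which $\|A_Tv\|_2^2\ge\|v\|_2^2/2$. Put $W_0=A_TV$.

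   Let $P_0$ be the orthogonal projection onto $W_0$, and let $U$ be the orthogonal complement of $W_0$ in $W$. If $\dim U>2\alpha D$, return nothing.

2. *Build a net.* Let $\mathcal U=\{(\langle a_j,u\rangle)_{j\notin T}:u\in U\}$. Choose a set $I_0$ of $\dim\mathcal U$ coordinates such that $\|v\|_\infty\le4\alpha D\|v_{I_0}\|_\infty$ on $\mathcal U$. Let $\mathcal N$ consist of those $v\in\mathcal U$ whose coordinates in $I_0$ are multiples of $\varepsilon M/(48\alpha D)$ of modulus at most $2\theta$.

3. *Guess.* Run through the powers of two $\delta\in[\varepsilon/6,\nu\theta]$. Put $t=\lfloor32\alpha^2/\delta^2\rfloor$ if $\nu\ge D$, and $t=0$ otherwise. For all $i_1,\dots,i_t\notin T$, all signs $s_1,\dots,s_t$, and all $v\in\mathcal N$, form

$$\hat w=\frac1t\sum_{a=1}^ts_aP_0a_{i_a},\qquad R=\{j\notin T:\ |\langle a_j,\hat w\rangle+v_j|>(1+\delta)M\},$$

   with $\hat w=0$ when $t=0$. If $|R|\ge\varepsilon^2\nu/(64\delta^2)$, return $R$ as a *candidate* of *cost* $t$.

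The set $I_0$ is an approximate barycentric spanner [14]. To find it, take a basis matrix of $\mathcal U$ and a nonsingular square submatrix formed by some of its rows. Exchange one row as long as this more than doubles the modulus of the determinant. On rational data, the process stops after polynomially many exchanges. By Cramer's rule, every row is then a combination of the chosen rows with coefficients of modulus at most two.

Every $v\in\mathcal U$ with $\|v\|_\infty\le2\theta$ is within $\varepsilon M/12$ of $\mathcal N$ in the maximum norm. Since $\theta/M$ depends only on $\alpha$, we have $|\mathcal N|\le C$. Finally, every candidate satisfies

$$|R|\ge\frac{\varepsilon^2\nu}{64\,(400\alpha^5)^2},\qquad t\le\frac{2^{11}\alpha^2}{\varepsilon^2}\cdot\frac{|R|}\nu. \tag{5}$$

**Lemma 3.6** *Assume (H). If $(T,J)$ is consistent and $\rho(T,J)<\theta$, then some candidate of Expand$(T)$ is contained in $S\setminus T$.*

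*Proof.* We first check that Step 1 does not abort. If $\nu<D$, then $\dim W\le k\le\alpha D$. Otherwise, Lemma 3.5 gives $\dim W\le|T|+D$, while $\dim W_0\ge|T|-d$. In both cases $\dim U\le2\alpha D$.

Take $x$ from (H), scaled so that $\|x_{T^c}\|_1=1$. It is feasible in Definition 2.3, so $\|x_{T^c}\|_\infty<\theta$. Put

$$w=A_{T^c}x_{T^c}=Ax-A_Tx_T\in W,\qquad c_j=\langle a_j,w\rangle\quad(j\notin T).$$

Since $|c_j-x_j|\le M(1-|x_j|)$, we have

$$|c_j|\le M\ \text{ if }x_j=0,\qquad M(\nu|x_j|-1)\le|c_j|\le\theta+M\ \text{ for all }j\notin T. \tag{6}$$

*Choice of $\delta$.* Let $e_j=\max(\nu|x_j|-2,0)$ for $j\notin T$. By (H), at most $\nu/2$ of these numbers are nonzero, and

$$\sum_je_j\ge\nu-2\|x_{T^c}\|_0\ge\varepsilon\nu.$$

Hence there is $g\le\nu/2$ such that the $g$th largest $e_j$ is at least $\varepsilon\sqrt{\nu/(2g)}$. Otherwise, the bound $\sum_{g\le\nu/2}g^{-1/2}\le2\sqrt{\nu/2}$ would make the sum less than $\varepsilon\nu$.

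Choose a power of two $\delta$ with

$$\frac{\varepsilon^2\nu}{64g}\le\delta^2\le\frac{\varepsilon^2\nu}{16g}. \tag{7}$$

Then at least $g$ indices have $e_j>2\delta$. We have $\delta\ge\varepsilon/6$ because $g\le\nu/2$, and $\delta\le\nu\theta$ because $e_j\le\nu\theta$. So this $\delta$ is tried in Step 3.

*The component in $W_0$.* A unit vector of $W_0$ has the form $A_Tv$ with $\|v\|_2^2\le2$. Its inner product with $a_j$, for $j\notin T$, has modulus at most $M\|v\|_1\le M\sqrt{2k}$. Thus

$$\|P_0a_j\|_2^2\le2kM^2\le2\alpha M\qquad(j\notin T). \tag{8}$$

We now use Maurey's empirical method [15]. The vector $P_0w$ is the mean of $\operatorname{sign}(x_i)P_0a_i$ when $i\notin T$ is drawn with probability $|x_i|$. Computing the variance of an average of $t$ independent draws shows that some choice in Step 3 has

$$\|\hat w-P_0w\|_2^2\le\frac{2\alpha M}{\max(t,1)}.$$

For $t=0$, this follows from (8) by convexity.

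If $\nu\ge D$, then $\max(t,1)\ge16\alpha^2/\delta^2$. The error $\hat w-P_0w$ lies in $W_0$, so a second use of (8) gives

$$|\langle a_j,\hat w-P_0w\rangle|\le\frac{2\alpha M}{\sqrt{\max(t,1)}}\le\frac{\delta M}2\qquad(j\notin T).$$

If $\nu<D$, the left side is zero.

*The component in $U$.* The vector $(c_j-\langle a_j,P_0w\rangle)_{j\notin T}$ lies in $\mathcal U$. By (6) and (8), its entries have modulus at most $\theta+M+2\alpha M\le2\theta$. Hence some $v\in\mathcal N$ approximates it within $\varepsilon M/12\le\delta M/2$.

For these choices, $|\langle a_j,\hat w\rangle+v_j-c_j|\le\delta M$ for all $j\notin T$. By (6), the set $R$ contains no index with $x_j=0$, and it contains every index with $e_j>2\delta$. So $R\subset S\setminus T$ and $|R|\ge g$. By (7), $g\ge\varepsilon^2\nu/(64\delta^2)$, and $R$ is returned. ∎

### 3.4. The Algorithm

**Branching Peak Pursuit**

Explore a tree of pairs $(T,J)$ with root $(\emptyset,\emptyset)$. At each node:

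1. If $\operatorname{range}B\subset\operatorname{range}A_T$, the node is a leaf. If the columns of $A_T$ are independent, output the solution supported in $T$.

2. Otherwise, if $|T|=k$, the node is a leaf with no output.

3. Otherwise, compute $\rho(T,J)$ and the peak $j$ of smallest index.

   (a) If $\rho\ge\theta$, the children are $(T\cup\{j\},J)$ and $(T,J\cup\{j\})$.

   (b) If $\rho<\theta$, the children are $(T\cup R,J)$, for the candidates $R$ of Expand$(T)$ that are disjoint from $J$.

4. Discard a child if it has $|T|>k$ or $|J|\ge2d$, or if the costs along its path sum to more than a budget $\beta$.

*Proof of Theorems 3.1 and 3.2.* Take $\beta=2^{12}\alpha^2/\varepsilon^2$ for Theorem 3.1, and $\beta=2^{12}\alpha^3/\varepsilon^2$ for Theorem 3.2.

*Every required solution is found.* Fix such an $X$, and consider the following path. In case (a), accept the peak exactly when it lies in $S$. In case (b), take the candidate of Lemma 3.6. Every pair on this path is consistent until $T=S$, at which point $X$ is output. We must check that the path is never discarded.

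By Lemma 3.4, $|J|<2d$ throughout. The sets $R$ along the path are disjoint subsets of $S$, so their sizes sum to at most $\alpha\nu$. By (5), the total cost is within the budget for Theorem 3.2.

For Theorem 3.1 we need a better bound. If $\nu<D$, all costs are zero. If $\nu\ge D$, consider the first node of the path at which case (b) occurs. There, Lemmas 2.2 and 3.5 give

$$|S\setminus T|\le k-r+D\le3\nu/2.$$

So the sizes of the sets $R$ sum to at most $3\nu/2$. By (5), the total cost is at most $3\cdot2^{10}\alpha^2/\varepsilon^2\le\beta$.

*The tree is small.* Each step enlarges $T\cup J$, so the depth is at most $n$. By (5) and $k\le\alpha\nu$, case (b) occurs $O(\alpha^{11}/\varepsilon^2)$ times on any path. A node is determined by the following data:

- its depth and the depths of its fewer than $2d$ rejections, with at most $(n+1)^{2d}$ possibilities;
- the value of $\delta$ and the index of the net point at each occurrence of case (b), with $2^{(\alpha/\varepsilon)^{O(1)}}$ possibilities in total;
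- the concatenation of all guessed signed atoms, a word of length at most $\beta$, with at most $(2n+1)^\beta$ possibilities.

The word can be parsed because $\delta$ determines $t$. Hence the tree has at most $Cn^{O(\beta)}$ nodes, which also bounds the number of outputs.

Each node tries at most $Cn^{O(\alpha^2/\varepsilon^2)}$ guesses. Its linear programs and its linear algebra are rational, and are set up directly from $A$, $B$, $T$ and $J$. Bit lengths therefore do not grow along a path, and the time bounds follow. ∎

## 4. LOWER BOUNDS

### 4.1. The Exponent

Lemma 3.3 allows about $\alpha^2$ nearly dependent directions. We show that they can carry an arbitrary linear system with that many unknowns.

**Lemma 4.1** *Let $\ell,s\ge4$ be powers of four. Let $Z\in\mathbb Q^{p\times\ell}$ and $y\in\mathbb Q^p$, with $[Z,y]$ of full column rank, and put $\kappa=\min_\lambda\|y-Z\lambda\|_0$. In time polynomial in $s$ and the length of $(Z,y)$, one can construct rational $A$ and $B$ with*

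$$n=2\ell s+p,\qquad m=n-\ell,\qquad M=\frac1{s\sqrt\ell},\qquad r=2\ell s+1,$$

*for which the optimum of* **(P0)** *is $r-1+\kappa$. Sparsest vectors $y-Z\lambda$ with distinct supports give distinct solutions of* **(P0)**.

*Proof.* Let $u_1,\dots,u_\ell$ be the standard basis of $\mathbb R^\ell$, and let $v_1,\dots,v_\ell$ be the normalized Hadamard basis. Write the columns of the normalized Hadamard matrix of order $s$ as $(s^{-1/2},h_i)$, where $h_i\in\mathbb R^{s-1}$. The vectors $h_i$ span $\mathbb R^{s-1}$ and sum to zero.

In $\mathcal E=\mathbb R^\ell\oplus(\mathbb R^{s-1})^{2\ell}$, define for $a\le\ell$ and $i\le s$

$$e_{a,i}=s^{-1/2}u_a+h_i^{(a)},\qquad f_{a,i}=s^{-1/2}v_a+h_i^{(\ell+a)},$$

where the superscript names the copy of $\mathbb R^{s-1}$. Each of the two families is orthonormal, and all inner products between the families have modulus $M$. These vectors still span $\mathcal E$ when $f_{1,1},\dots,f_{\ell,1}$ are omitted.

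Pass to $\mathcal E\oplus\mathbb R^p$. Let $Z_a$ be the $a$th column of $Z$, and choose a rational $\tau>0$ with $2\tau\|Z_a\|_2\le M$ for all $a$. Replace each $f_{a,1}$ by the rational unit vector

$$\frac{(1-\tau^2\|Z_a\|_2^2)\,f_{a,1}+2\tau Z_a}{1+\tau^2\|Z_a\|_2^2}.$$

Let $T$ index the resulting $2\ell s$ atoms. They span $\mathcal E\oplus\operatorname{range}Z$, which has dimension $2\ell s$.

Complete $A$ with the standard basis of $\mathbb R^p$. The coherence is still $M$. Put $B=[A_T,y]$, which has rank $2\ell s+1$.

The set $T$ together with the support of any $y-Z\lambda$ represents $B$. This gives the upper bound on the optimum, and distinct supports give distinct representations.

Conversely, suppose that $\operatorname{range}A_S\supset\operatorname{range}B$. Work modulo $\operatorname{range}A_T$, that is, in $\mathbb R^p/\operatorname{range}Z$. The image of $\operatorname{range}A_S$ contains the class of $y$ and has a basis of classes of standard basis vectors. Its dimension is therefore at least $\kappa$. Since $\operatorname{range}A_S\supset\operatorname{range}A_T$, we get $|S|\ge2\ell s+\kappa$. ∎

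We use the following result of Chen, Huang, Kanj and Xia [16]. Unless the Exponential Time Hypothesis (ETH) fails, there is no computable $f$ for which an $\ell$-clique in a graph with $v$ vertices can be detected in time $f(\ell)v^{o(\ell)}$.

**Theorem 4.2** *As before, let $\alpha=\lceil kM\rceil$.*

*(1) For infinitely many $\alpha$, there are instances with arbitrarily large $n$ whose optimum $k$ satisfies $k-r+1\le\nu/4$, and for which* **(P0)** *has at least $c_\alpha n^{(\alpha-1)^2/4}$ solutions, where $c_\alpha>0$.*

*(2) Fix $0<\gamma\le1$, and consider inputs $(A,B,k)$ with*

$$k-r+1\le\nu^\gamma/4,\qquad r\le\nu^{1+\gamma}.$$

*Deciding whether the optimum of* **(P0)** *is at most $k$ is NP-hard. Under ETH, it cannot be done in time $f(\alpha)N^{o(\alpha^2)}$ for any computable $f$.*

*Proof.* (1) Fix $\ell$, let $s$ be large, and take $p=s/4$, $Z_{ia}=i^{a-1}$ and $y_i=i^\ell$. The vectors $y-Z\lambda$ list the values at $1,\dots,p$ of the monic polynomials of degree $\ell$. So $\kappa=p-\ell$, and this minimum is attained on $\binom p\ell$ supports. Lemma 4.1 gives an instance with $n=(8\ell+1)p$, $k-r+1=\kappa\le\nu/4$ and $\alpha=2\sqrt\ell+1$.

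(2) We encode cliques by linear equations; the parameterized hardness of such systems is known from [17]. Take a graph on $\{1,\dots,v\}$ with at least one edge and $v\ge\ell$. After adding universal vertices, we may assume that $\ell\ge4$ is a power of four. Let $Z\lambda=y$ consist of the equations

$$\lambda_a=i\quad(a\le\ell,\ i\le v),$$

$$\lambda_a+v\lambda_b=i+vj\quad(a<b,\ (i,j)\text{ an ordered pair of adjacent vertices}).$$

There are $p\le\ell^2v^2$ equations, and $[Z,y]$ has full column rank.

The equations form $\ell(\ell+1)/2$ groups, each with a common left side and distinct right sides. At most one equation in each group can hold. One holds in every group exactly when $\lambda$ lists the vertices of a clique. Hence an $\ell$-clique exists if and only if $\kappa\le p-\ell(\ell+1)/2$.

Apply Lemma 4.1, with $s$ the least power of four that is at least $(4p)^{\lceil1/\gamma\rceil}$. Put $k=r-1+p-\ell(\ell+1)/2$. Then

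$$k-r+1\le p\le\nu^\gamma/4,\qquad r\le2\sqrt\ell\,\nu\le\nu^{1+\gamma},\qquad2\sqrt\ell\le\alpha\le2\sqrt\ell+1.$$

For fixed $\gamma$, the reduction takes polynomial time, which proves NP-hardness. An algorithm running in time $f(\alpha)N^{o(\alpha^2)}$ would detect cliques in time $f'(\ell)v^{o(\ell)}$, contrary to [16]. ∎

All these instances satisfy (2) with $\varepsilon=1/2$. So the order $\alpha^2$ of the exponent in Theorem 3.1 is optimal. Also, unless P = NP, the restriction $r=O(\nu)$ cannot be relaxed to $r\le\nu^{1+\gamma}$.

### 4.2. The Constant $1/2$

Theorem 3.1 fails if $1-\varepsilon$ is replaced by $1+\varepsilon$. The example below adapts a known phenomenon: Lagrangian subspaces index the smallest dependent sets of certain symplectic equiangular tight frames [18].

**Proposition 4.3** *Fix $\varepsilon>0$. For arbitrarily large $\nu$ and every $1\le r\le\nu^2$, there is an instance of rank $r$ whose optimum $k$ satisfies $k-r+1\le(1+\varepsilon)\nu/2$, and for which* **(P0)** *has at least $n^{c_\varepsilon\log n}$ solutions, where $c_\varepsilon>0$.*

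*Proof.* Fix an odd prime $q\ge1+1/\varepsilon$. For an integer $h\ge1$, put

$$\kappa=q^h,\qquad\nu=2(1-1/q)\kappa,\qquad M=1/(\nu-1).$$

Then $\kappa\le(1+\varepsilon)\nu/2$.

On $\mathbb F_q^h\times\mathbb F_q^h$, let $\omega((u,v),(u',v'))=u\cdot v'-u'\cdot v$. Define $\Gamma_{ij}=1-1/q$ if $\omega(i,j)=0$, and $\Gamma_{ij}=-1/q$ otherwise. With $\zeta$ a primitive $q$th root of unity, we have

$$\Gamma=\frac1q\sum_{t=1}^{q-1}\big(\zeta^{t\omega(i,j)}\big)_{i,j}.$$

Each matrix in the sum is $\kappa$ times a unitary matrix. Hence $Q=(\nu/2)I-\Gamma$ is positive semidefinite.

Let $A$ be the matrix $\sqrt{2M}\,Q^{1/2}$ with one further row, all of whose entries equal $\sqrt{M(1-2/q)}$. Its Gram matrix has unit diagonal and off-diagonal entries $\pm M$. Let $b=(0,\dots,0,1)^T$. Then $Ax=b$ exactly when $Qx=0$ and $\sum_ix_i$ has a prescribed nonzero value.

Since $|\Gamma_{ij}|\le1-1/q$,

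$$x^TQx\ge(1-1/q)\big(\kappa\|x\|_2^2-\|x\|_1^2\big).$$

So every representation of $b$ has at least $\kappa$ atoms.

For each symmetric $h\times h$ matrix $\Lambda$ over $\mathbb F_q$, the form $\omega$ vanishes on the $\kappa$-element set $\{(u,\Lambda u)\}$. The indicator $x$ of this set has $x^TQx=0$, so a multiple of it represents $b$. This gives $q^{h(h+1)/2}$ sparsest representations.

Finally, add $r-1$ orthonormal atoms in new coordinates, and append them to $b$ to form $B$. The optimum becomes $\kappa+r-1$, and $n=\kappa^2+r-1\le5q^{2h}$. ∎

## 5. DISCUSSION

For $r=O(1/M)$, there are two different thresholds. Coherence guarantees uniqueness up to $\nu/2+(r-1)/2$. Polynomial-time listing is possible up to $\nu/2+(r-1)$ and no further, in both directions up to an arbitrarily small fixed fraction of $\nu$. If the sparsest representation happens to be unique, for instance because the spark is large, then Theorem 3.1 is an exact recovery guarantee throughout (2).

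Proposition 4.3 concerns the number of solutions, and does not by itself bound the time needed to find one. We have not determined the best dependence on $\varepsilon$, nor whether the factor $C$ can be removed. The constants in Section 3 are far too large for practical use, although peak pursuit itself needs at most $kn$ linear programs. All the results are for the noiseless problem.
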